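# Explicitation of Differential-Algebraic Equations at Singular Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Respondek proved that two linear differential-algebraic equations (DAEs) are externally equivalent if and only if the control systems attached to them by explicitation are Morse equivalent. The nonlinear versions of this theorem assume that the leading matrix has constant rank. We remove that assumption by letting the driving variables enter the output. For all smooth or analytic DAEs $E(x,u)\dot x=F(x,u)$, the theorem then holds around every point, for any two explicitations with equally many outputs. For a standard explicitation it holds globally, and also for linear DAEs over any ring with a derivation. We then consider smooth DAEs $E(x)\dot x=F(x)$ whose coefficients are transversal to the rank strata, an open and dense class. For two such DAEs, control systems without feedthrough already detect local external equivalence, including at singular points. If, moreover, there are no more equations than unknowns, every diffeomorphism that matches their solutions is a global external equivalence.

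## 1. Introduction

We study differential-algebraic equations
$$\Xi:\quad E(x,u)\dot x=F(x,u),\tag{1.1}$$
where $(x,u)$ ranges over an open set $O\subseteq\mathbb R^n\times\mathbb R^k$, $E:O\to\mathbb R^{l\times n}$ and $F:O\to\mathbb R^l$. We write $\Xi=(E,F)$. The variables $u$ are controls or algebraic variables, and they may be absent. A point is *singular* if $\operatorname{rank}E$ is not constant on any neighborhood of it. Singular points persist under perturbation, as $x\dot x=1$ shows. Solutions can end or cross at them; see [7, 8] for square systems.

We compare (1.1) with control systems
$$\Sigma:\quad \dot x=f(x,u)+g(x,u)v,\qquad y=h(x,u)+d(x,u)v,\tag{1.2}$$
with driving variables $v\in\mathbb R^m$ and outputs $y\in\mathbb R^p$. The matrix $d$ is the *feedthrough*. Coordinate changes, feedback and output injection act on such systems. In the linear case they form the group of Morse [5] and Molinari [6].

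Chen and Respondek [1] attached to each linear DAE $E\dot x=Hx$ a class of linear control systems, its *explicitation*. Their main theorem [1, Theorem 3.4] identifies external equivalence of DAEs with Morse equivalence of explicitations. It was later extended to linear DAEs with controls [3, Theorem 2.9], to nonlinear DAEs [2, Section 4], and to nonlinear DAEs with controls [4, Theorem 3.4]. These are the strongest versions known to us. Each begins by splitting off a block of $E$ of full row rank and making the other rows zero, so none applies at a singular point.

Our first aim is to prove the theorem with no rank assumption (Theorem 3.4). We complete $E$ to a surjective matrix $[E\ \,L]$ and solve $E\dot x+Ly=F$ for $(\dot x,y)$. Where the rank is constant, the smallest completions give the earlier explicitations. The choice $L=I$ is the classical device of naming $\dot x$ as a new variable, see e.g. [9]. What we add is that the resulting Morse class is a complete invariant of the DAE. The proof uses two known algebraic ideas: a matrix lemma of Mather [10], and Fitting's method of comparing presentations of a module, see [16].

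Our second aim is to return to systems without feedthrough, the class used in [2]. The obvious way to remove $d$, by prolongation, loses information in general (Example 4.5). We prove that it loses none for generic DAEs of any size. For these DAEs the singular points are also removable: a diffeomorphism that matches the nonsingular sets and is an equivalence there is a local equivalence everywhere (Theorem 4.2). Theorem 4.3 proves removability for generic DAEs with algebraic constraints and fewer than $n$ differential equations. The main tool is a division lemma for smooth matrices. For matrices with fewer rows than columns it is a statement of de Rham–Saito type [11, 12]; we give one proof for all sizes.

Section 2 defines the two equivalences. Section 3 constructs the explicitation and states the main theorem. Section 4 treats generic DAEs and Section 5 linear ones. The proofs are collected in Section 6, and Section 7 concludes. The Appendix states two classical theorems that we use.

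## 2. Preliminaries

| Symbol | Meaning |
|---|---|
| $Gl(n,R)$ | the invertible $n\times n$ matrices over a ring $R$ |
| $\mathrm D\psi$ | the Jacobian matrix of $\psi$ |
| $W^\dagger$ | $W^T(WW^T)^{-1}$, for $W$ of full row rank |
| $G^\dagger$ | $(G^TG)^{-1}G^T$, for $G$ of full column rank |
| $Z,\ G$ | the matrices $\begin{bmatrix}f\\h\end{bmatrix}$ and $\begin{bmatrix}g\\d\end{bmatrix}$ of (1.2) |

Coefficients and transformations are $C^\infty$. In Sections 2 and 3 they may instead all be real analytic. A *solution* of $\Xi$ is a curve with $x\in C^1$ and $u\in C^0$ that satisfies (1.1). A diffeomorphism $\Psi:O\to\tilde O$ is *admissible* if it has the form $\Psi(x,u)=(\psi(x),\varphi(x,u))$. Then $\mathrm D\psi$ is invertible.

**Definition 2.1 (external equivalence).** Two DAEs $\Xi$ and $\tilde\Xi$ with the same $l,n,k$ are *ex-equivalent via* an admissible $\Psi$ if, for some $Q:O\to Gl(l,\mathbb R)$,
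$$(\tilde E\circ\Psi)\,\mathrm D\psi=QE,\qquad \tilde F\circ\Psi=QF.\tag{2.1}$$

**Definition 2.2 (Morse equivalence).** Two systems $\Sigma$ and $\tilde\Sigma$ with the same $n,k,m,p$ are *Morse equivalent via* an admissible $\Psi$ if
$$\begin{bmatrix}\tilde f&\tilde g\\ \tilde h&\tilde d\end{bmatrix}\circ\Psi=
\begin{bmatrix}\mathrm D\psi&\mathrm D\psi\,K\\0&S\end{bmatrix}
\begin{bmatrix}f&g\\h&d\end{bmatrix}
\begin{bmatrix}1&0\\ \alpha&\beta\end{bmatrix}\tag{2.2}$$
for matrix functions $K,S,\alpha,\beta$ on $O$, with $S$ and $\beta$ invertible.

Either equivalence holds *around* a point if it holds between a neighborhood of that point and the image of this neighborhood.

**Remark 2.3.** In (2.2), $v=\alpha+\beta\tilde v$ is a feedback, $K$ is an output injection and $S$ is an output multiplication. For $k=0$ and $d=0$ this is the system equivalence of [2]. For $m=0$, linear systems and linear transformations, it is the Morse equivalence of [1].

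## 3. Implicitation and explicitation at singular points

Setting $y=0$ in (1.2) gives $\begin{bmatrix}\dot x\\0\end{bmatrix}=Z+Gv$. Eliminating $v$ produces a DAE.

**Definition 3.1 (implicitation).** Let $G$ have full column rank everywhere, and put $l=n+p-m$. Let $W=[E\ \,L]$ be an $l\times(n+p)$ matrix function of full row rank with $WG=0$. The DAE $(E,WZ)$ is an *implicitation* of $\Sigma$, denoted by $\operatorname{Impl}(\Sigma)$.

Such a $W$ exists around every point and is unique up to an invertible left factor. In the opposite direction, start from any DAE $\Xi=(E,F)$.

- Choose an $l\times p$ matrix function $L$ such that $W=[E\ \,L]$ has rank $l$ everywhere. We call $L$ a *completion* of $E$.
- Choose $G$ whose $m=n+p-l$ columns form a basis of $\ker W$ at each point.
- Choose $Z$ with $WZ=F$, for instance $Z=W^\dagger F$.

**Definition 3.2 (explicitation).** The system (1.2) with these $Z$ and $G$ is an *explicitation* of $\Xi$, and we write $\Sigma\in\operatorname{Expl}_p(\Xi)$. The *standard explicitation* is
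$$\dot x=v,\qquad y=F(x,u)-E(x,u)v.\tag{3.1}$$
It corresponds to $L=I_l$ and is defined on all of $O$.

**Proposition 3.3.** *Let $\zeta_0\in O$ and $q=\operatorname{rank}E(\zeta_0)$.*

*(i) An explicitation with $p$ outputs exists around $\zeta_0$ if and only if $p\ge l-q$.*

*(ii) Let $\Sigma\in\operatorname{Expl}_p(\Xi)$. A curve $(x,u)$ solves $\Xi$ if and only if, for some continuous $v$, the curve $(x,u,v)$ is a trajectory of $\Sigma$ with $y=0$. This $v$ is unique.*

*(iii) For $\Sigma\in\operatorname{Expl}_p(\Xi)$ we have $\operatorname{rank}E=l-p+\operatorname{rank}d$ at every point.*

We prove this in Section 6.1. An explicitation with $p=l-q$, hence $m=n-q$, is *minimal at* $\zeta_0$. By (iii), its feedthrough vanishes near $\zeta_0$ exactly when $\zeta_0$ is not singular.

Let $\Sigma^{+j}$ denote $\Sigma$ enlarged by $j$ *static channels*, that is, by new driving variables $v'\in\mathbb R^j$ and new outputs $y'=v'$.

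**Theorem 3.4.** *Let $\Xi$ and $\tilde\Xi$ be smooth (or analytic) DAEs with the same $l,n,k$, and let $\Psi$ be admissible. Nothing is assumed about the ranks of $E$ and $\tilde E$.*

*(i) A system $\Sigma$ that has an implicitation is an explicitation of $\Xi$ if and only if $\Xi$ and $\operatorname{Impl}(\Sigma)$ are ex-equivalent via the identity.*

*(ii) Let $\Sigma\in\operatorname{Expl}_p(\Xi)$ and $\tilde\Sigma\in\operatorname{Expl}_p(\tilde\Xi)$. Around any point, $\Xi$ and $\tilde\Xi$ are ex-equivalent via $\Psi$ if and only if $\Sigma$ and $\tilde\Sigma$ are Morse equivalent via $\Psi$.*

*(iii) Let $\Sigma$ and $\tilde\Sigma$ be systems of equal dimensions, with $G$ and $\tilde G$ of full column rank. Around any point, they are Morse equivalent via $\Psi$ if and only if their implicitations are ex-equivalent via $\Psi$.*

*(iv) On the whole of $O$, the following are equivalent:*

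- *(a) $\Xi$ and $\tilde\Xi$ are ex-equivalent via $\Psi$;*
- *(b) their standard explicitations are Morse equivalent via $\Psi$;*
- *(c) $\Sigma^{+l}$ and $\tilde\Sigma^{+l}$ are Morse equivalent via $\Psi$ for one (equivalently, every) pair of globally defined $\Sigma\in\operatorname{Expl}_p(\Xi)$, $\tilde\Sigma\in\operatorname{Expl}_p(\tilde\Xi)$.*

We prove this in Section 6.2.

**Remark 3.5.** (i) Let $k=0$ and $QE=\begin{bmatrix}E_1\\0\end{bmatrix}$ with $E_1$ of full row rank. The completion $L=Q^{-1}\begin{bmatrix}0\\I\end{bmatrix}$ gives the explicitation of [2], and Theorem 3.4(ii) becomes the equivalence theorem of that paper.

(ii) Write a constant linear DAE in coordinates $(x,u)$ in which the kernel of its leading matrix is the $u$-space. It takes the form (1.1) with $E$ of full column rank. A constant minimal completion makes $W$ invertible, so $m=0$, and we obtain the explicitation of [1] with $Q=W^{-1}$. Linear ex-equivalences preserve that kernel and are therefore admissible. Our proof, carried out with constant matrices, gives [1, Theorem 3.4].

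**Example 3.6.** (i) The DAE $\dot x_1=1$, $x_1\dot x_2=x_2$ is singular on the line $x_1=0$, and all the solutions $(t,ct)$ pass through the origin. With $L=(0,1)^T$ we obtain the explicitation $\dot x_1=1$, $\dot x_2=v$, $y=x_2-x_1v$, which is minimal on that line.

(ii) Static channels cannot simply be omitted from (iv)(c). For $(1-x^2)\dot x=0$ on $\mathbb R$, the completions $L=1$ and $L=x$ give $g=1$ and $g=x$, respectively, with $d=x^2-1$ in both cases. A global Morse equivalence would permute the zeros $\pm1$ of $d$ and satisfy $\tilde g\circ\psi=\psi'g\beta$ there. Since $\psi'\beta$ has constant sign, it would preserve the sign of $g(1)g(-1)$. Hence none exists.

## 4. Explicitations without feedthrough for generic DAEs

In this section $k=0$, and we write $X$ for $O$. Put $\Omega=[-F\ \ E]$, so that (1.1) reads $\Omega(x)\begin{bmatrix}1\\ \dot x\end{bmatrix}=0$.

**Definition 4.1 (transversality).** A smooth matrix function $M$ with $l$ rows is *transversal* if, at every point $x$, the map
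$$w\mapsto\big(\xi\mapsto(\partial_wM)(x)\,\xi \bmod \operatorname{Im}M(x)\big)$$
from the tangent space to $\operatorname{Hom}(\ker M(x),\mathbb R^l/\operatorname{Im}M(x))$ is onto. The DAE $\Xi$ is *transversal* if both $E$ and $\Omega$ are.

This is transversality to every manifold of matrices of fixed rank. By Thom's theorem [15, Chapter II], transversal DAEs are dense in the Whitney $C^\infty$ topology. They also form an open set; see the comment after Lemma 6.3. The DAE of Example 3.6(i) is transversal.

Let $X_{\rm reg}$ be the set of nonsingular points. For transversal $E$, Lemma 6.3(i) shows that it is the open dense set on which $\operatorname{rank}E=\min(l,n)$.

The *prolongation* of (3.1) is the following system on $X\times\mathbb R^n$:
$$\boldsymbol\Sigma:\quad\dot x=v,\qquad \dot v=w,\qquad y=F(x)-E(x)v.\tag{4.1}$$
It has no feedthrough and its input vector fields are constant.

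**Theorem 4.2.** *Let $\Xi$ and $\tilde\Xi$ be smooth transversal DAEs with the same $l$ and $n$, and let $\psi:X\to\tilde X$ be a diffeomorphism. The following are equivalent.*

*(i) Around each point of $X$, the DAEs $\Xi$ and $\tilde\Xi$ are ex-equivalent via $\psi$.*

*(ii) Each point of $X$ has a neighborhood $X_0$ such that $\boldsymbol\Sigma$ on $X_0\times\mathbb R^n$ and $\tilde{\boldsymbol\Sigma}$ on $\psi(X_0)\times\mathbb R^n$ are Morse equivalent via a map $\Theta(x,v)=(\psi(x),V(x,v))$.*

*(iii) We have $\psi(X_{\rm reg})=\tilde X_{\rm reg}$, and around each point of $X_{\rm reg}$ the minimal explicitations (those of [2]) are Morse equivalent via $\psi$.*

*(iv) For all $(x,v)$, we have $E(x)v=F(x)$ if and only if $\tilde E(\psi(x))\,\mathrm D\psi(x)v=\tilde F(\psi(x))$.*

*If $l\le n$, they are also equivalent to:*

*(v) A smooth curve $x(\cdot)$ solves $\Xi$ if and only if $\psi(x(\cdot))$ solves $\tilde\Xi$.*

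*If $l\le n+1$, the matrix $Q$ in (i) is unique, and the ex-equivalence is global.*

DAEs with purely algebraic equations are usually not transversal, so we treat them as a separate class. Consider
$$E_1(x)\dot x=F_1(x),\qquad 0=F_2(x),\tag{4.2}$$
where $E_1$ has $l_1<n$ rows. We call (4.2) *transversal with constraints* if $E_1$ is transversal, $0$ is a regular value of $F_2$, and the restriction of $E_1$ to $F_2^{-1}(0)$ is transversal. These conditions are open and dense among DAEs of the form (4.2).

**Theorem 4.3.** *Let $\Xi$ and $\tilde\Xi$ be transversal with constraints, with the same $l$, $n$ and $l_1<n$. For every diffeomorphism $\psi:X\to\tilde X$, conditions (i) and (iii) of Theorem 4.2 are equivalent.*

Both theorems are proved in Section 6.4.

**Remark 4.4.** The form of $\Theta$ in (ii) is automatic. A Morse equivalence of prolongations preserves the input distribution, whose leaves are the fibers $\{x\}\times\mathbb R^n$. Note also that solutions do not determine the ex-equivalence class in general [1, Remark 2.2]. By (v), they do among transversal DAEs with $l\le n$.

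**Example 4.5.** Transversality cannot be dropped from Theorem 4.2.

(i) On $\mathbb R^2$, compare $\{0=x_1,\ 0=0\}$ with $\{0=x_1,\ x_1\dot x_2=0\}$. The outputs $(x_1,0)$ and $(x_1,-x_1v_2)$ of the prolongations differ by the factor $S=\begin{bmatrix}1&0\\-v_2&1\end{bmatrix}$. So (ii), (iv) and (v) hold with $\psi=\mathrm{id}$. Condition (i) fails for every $\psi$, because only the first DAE has $E\equiv0$. The feedthrough in Theorem 3.4 does distinguish the two.

(ii) The DAEs $x\dot x=x^2$ and $x^3\dot x=x^4$ satisfy (iii) with $\psi=\mathrm{id}$. They are not ex-equivalent around $0$, because (2.1) preserves the order of vanishing of $E$.

## 5. Linear DAEs and their Kronecker and Morse invariants

Let $R$ be a ring with identity, not necessarily commutative, with a derivation $\partial$, possibly zero. A linear DAE over $R$ is a pair $\Delta=(E,H)$ of $l\times n$ matrices. Rings of functions of time, of parameters, of delay operators and of bounded operators are all allowed.

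Let $P\in Gl(n,R)$. Two DAEs are *ex-equivalent via* $P$ if $\tilde EP=QE$ and $\tilde HP-\tilde E\,\partial P=QH$ for some $Q\in Gl(l,R)$. Two systems $\dot x=Ax+Bv$, $y=Cx+Dv$ are *Morse equivalent via* $P$ if
$$\begin{bmatrix}\tilde AP-\partial P&\tilde B\\ \tilde CP&\tilde D\end{bmatrix}=
\begin{bmatrix}P&PK\\0&S\end{bmatrix}\begin{bmatrix}A&B\\C&D\end{bmatrix}\begin{bmatrix}I&0\\ \alpha&\beta\end{bmatrix}$$
for matrices $K,S,\alpha,\beta$ over $R$, with $S$ and $\beta$ invertible.

**Theorem 5.1.** *Two linear DAEs of the same size over $R$ are ex-equivalent via $P$ if and only if their standard explicitations $(0,I,H,-E)$ and $(0,I,\tilde H,-\tilde E)$ are Morse equivalent via $P$.*

Now take constant real matrices. The explicitation of [1] changes dimension whenever $\operatorname{rank}E$ changes. Ours keeps its dimensions, still carries the Kronecker invariants, and uses the fewest possible inputs. As in [1], we write $\varepsilon_i$, $\sigma_i$, $\eta_i$ for the column indices, the sizes of the nilpotent blocks and the row indices. Primes denote the corresponding Morse indices.

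**Proposition 5.2.** *Let $\Delta_0=(E_0,H_0)$ be real and constant, with $q=\operatorname{rank}E_0$.*

*(i) A constant linear explicitation with $p$ outputs has $\varepsilon'_i=\varepsilon_i+1$, $\eta'_i=\eta_i$, and the same Jordan part as $\Delta_0$. Its indices $\sigma'_i$ are the $\sigma_i$ together with $p-l+q$ zeros.*

*(ii) The DAEs $\Delta$ near $\Delta_0$ have explicitations with $n-q$ inputs that depend analytically on $\Delta$.*

*(iii) Assign to each $\Delta$ near $\Delta_0$, by any rule, a system $(A,B,C,D)$ with at most $m$ inputs and with $\|A\|$ uniformly bounded. Suppose that, for every real $\lambda$, this system has at least as many independent zero-output trajectories $e^{\lambda t}(z,v)$ as $\Delta$ has independent solutions $e^{\lambda t}x$. Then $m\ge n-q$.*

Item (i) is a direct consequence of the correspondence in [1, Proposition 5.3]. Theorem 5.1 and Proposition 5.2 are proved in Section 6.5.

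## 6. Proofs of the results

### 6.1. Proof of Proposition 3.3

(i) A completion needs at least $l-q$ columns. Conversely, if $p\ge l-q$, choose a constant $L$ with $\operatorname{rank}[E(\zeta_0)\ \,L]=l$. Some $l\times l$ submatrix of $W$ stays invertible near $\zeta_0$. Solving $W\xi=0$ for the corresponding $l$ variables gives $G$.

(ii) The equation $E\dot x=F$ says that $\begin{bmatrix}\dot x\\0\end{bmatrix}-Z$ lies in $\ker W=\operatorname{Im}G$. Applying $G^\dagger$ to this vector gives the unique $v$, which is continuous.

(iii) At each point,
$$\ker E\times\{0\}=\ker W\cap(\mathbb R^n\times\{0\})=G(\ker d).$$
Hence $n-\operatorname{rank}E=m-\operatorname{rank}d$, where $m=n+p-l$. ∎

### 6.2. Proof of Theorem 3.4

Let $R$ be a ring with identity, with matrices acting on right modules of columns. Let $E\in R^{l\times n}$ and $F\in R^{l\times\nu}$. We say that $(Z,G)$ *represents* $(E,F)$ *with completion* $L$ if, for $W=[E\ \,L]$, we have $WZ=F$ and the sequence
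$$0\to R^m\xrightarrow{\ G\ }R^{n+p}\xrightarrow{\ W\ }R^l\to0$$
is exact. An explicitation has this property over the ring of smooth (or analytic) functions, with $\nu=1$, because $W^\dagger$ and $G^\dagger$ have entries in that ring.

**Lemma 6.1.** *Let $(Z,G)$ and $(\hat Z,\hat G)$, of equal sizes, represent $(E,F)$ and $(\hat E,\hat F)$ with completions $L$ and $\hat L$. Consider the relations*
$$\hat Z=U(Z+G\alpha),\qquad\hat G=UG\beta,\qquad U=\begin{bmatrix}I&K\\0&S\end{bmatrix},\qquad S,\beta\text{ invertible},\tag{6.1}$$
$$\hat E=QE,\qquad\hat F=QF,\qquad Q\text{ invertible},\tag{6.2}$$
$$QL=\hat EK+\hat LS,\qquad S\text{ invertible}.\tag{6.3}$$
*Then (6.1) implies (6.2) for some $Q$. Conversely, (6.2) and (6.3) imply (6.1) for some $\alpha,\beta$.*

*Proof.* Assume (6.1). The map $\hat WU=[\hat E\ \ \hat EK+\hat LS]$ is onto, and its kernel is $U^{-1}\operatorname{Im}\hat G=\operatorname{Im}G=\ker W$. Hence $\hat WU=QW$ for an automorphism $Q$ of $R^l$. The first block column gives $\hat E=QE$. Also $\hat F=\hat W\hat Z=QW(Z+G\alpha)=QF$.

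Conversely, (6.2) and (6.3) give $\hat WU=QW$. The injective maps $UG$ and $\hat G$ then have the same image, so $\hat G=UG\beta$ with $\beta$ invertible. Finally $WU^{-1}\hat Z=Q^{-1}\hat F=WZ$, so $U^{-1}\hat Z-Z=G\alpha$ for some $\alpha$. ∎

**Lemma 6.2 (Mather [10]).** *For real square matrices $A,B$ of equal size, there exist $C$ and $C'$ such that $A+(I-AB)C$ and $A+C'(I-BA)$ are invertible.*

*Proof.* The images of $A$ and $I-AB$ together span the whole space. Choose a subspace that $I-AB$ maps isomorphically onto a complement of $\operatorname{Im}A$. Let $C$ map $\ker A$ isomorphically onto this subspace and vanish on a complement of $\ker A$. Then $A+(I-AB)C$ is onto. Transposition gives $C'$. ∎

*Proof of Theorem 3.4.* (i) If $\Sigma$ is an explicitation of $\Xi$, then $\Xi$ is an implicitation of $\Sigma$. Every other implicitation differs from it by an invertible left factor. Conversely, let $\operatorname{Impl}(\Sigma)=(E',F')$ be defined by $W'=[E'\ \,L']$, and let $(E,F)=(QE',QF')$. Then $\Sigma$ is an explicitation of $\Xi$ with completion $QL'$.

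For the remaining items, pull $\tilde\Xi$ and $\tilde\Sigma$ back to $O$. With $T=\operatorname{diag}(\mathrm D\psi,I_p)$, put
$$[\hat E\ \,\hat L]=(\tilde W\circ\Psi)T,\qquad\hat F=\tilde F\circ\Psi,\qquad[\hat Z\ \,\hat G]=T^{-1}\big([\tilde Z\ \,\tilde G]\circ\Psi\big).$$
Then $(\hat Z,\hat G)$ represents $(\hat E,\hat F)$ with completion $\hat L$. Relation (2.1) becomes (6.2), and (2.2) becomes (6.1). By Lemma 6.1, Morse equivalence of explicitations implies ex-equivalence, both locally and globally. For the converse implications we assume (6.2) and must solve (6.3). Note that $L_1=QL$ and $\hat L$ are both completions of $\hat E$.

(ii) Since $[\hat E\ \,\hat L]$ and $[\hat E\ \,L_1]$ have right inverses, we can write
$$L_1=\hat EK_1+\hat LA,\qquad \hat L=\hat EK_2+L_1B.$$
Substitution gives $\hat L(I-AB)=\hat E(K_2+K_1B)$. By Lemma 6.2 there is a constant $C$ such that $S=A+(I-AB)C$ is invertible at the given point, and hence near it. Then (6.3) holds with $K=K_1-(K_2+K_1B)C$.

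(iii) Locally, each system is an explicitation of its implicitation, so (ii) applies.

(iv) For the standard explicitations $L=\hat L=I$, and (6.3) holds with $K=0$ and $S=Q$. Thus (a) and (b) are equivalent.

The system $\Sigma^{+l}$ is an explicitation of $\Xi$ with completion $[L\ \,0]$. Write $L'\approx L''$ if $L'=\hat EK+L''S$ on $O$ for some $K$ and some invertible $S$. This is an equivalence relation. For any completion $L'$ of $\hat E$, write $I_l=\hat EK_0+L'S_0$. Then
$$[L'\ \,I]=\hat E\,[0\ \,K_0]+[L'\ \,0]\begin{bmatrix}I&S_0\\0&I\end{bmatrix},\qquad
[L'\ \,I]=[0\ \,I]\begin{bmatrix}I&0\\L'&I\end{bmatrix}.$$
So $[L'\ \,0]\approx[0\ \,I]$. Applying this to $L_1$ and $\hat L$ gives $Q[L\ \,0]\approx[\hat L\ \,0]$. This is (6.3) for the enlarged systems, so (a) and (c) are equivalent. ∎

### 6.3. A division lemma

For $M:X\to\mathbb R^{l\times N}$, put $\Gamma(M)=\{(x,\xi):\xi\ne0,\ M(x)\xi=0\}$.

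**Lemma 6.3.** *Let $M$ be transversal.*

*(i) Let $\rho=\operatorname{rank}M(x_0)$. Near $x_0$ there are smooth invertible matrices $T_1,T_2$ such that $T_1MT_2=\operatorname{diag}(I_\rho,Y)$, where the entries of $Y$ are part of a coordinate system $(Y,z)$ centered at $x_0$. In particular, $M$ has rank $\min(l,N)$ on a dense set.*

*(ii) The pairs with $\operatorname{rank}M(x)=\min(l,N-1)$ form an open dense subset of $\Gamma(M)$.*

*Proof.* (i) Gaussian elimination gives the block form, where $Y$ is a Schur complement and $Y(x_0)=0$. By the chain and product rules, transversality is unchanged by diffeomorphisms and by invertible left and right factors. For the block form, transversality at $x_0$ says that $Y$ is a submersion there.

(ii) On $\Gamma(M)$ the rank is at most $s=\min(l,N-1)$, which gives openness. Let $(x_0,\xi)\in\Gamma(M)$ and write $\xi=T_2(x_0)(0,\xi')$. Choose $Y_1$ of rank $s-\rho$ with $Y_1\xi'=0$. For small $\delta\neq0$, let $x_\delta$ have coordinates $(\delta Y_1,0)$. Then $\operatorname{rank}M(x_\delta)=s$, and the pairs $(x_\delta,T_2(x_\delta)(0,\xi'))\in\Gamma(M)$ tend to $(x_0,\xi)$. ∎

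The property that $Y$ is a submersion persists for nearby 1-jets and implies transversality at them. This proves the openness claimed in Section 4. For (4.2), use the map $(Y,F_2)$ at zeros of $F_2$.

**Lemma 6.4.** *Let $Y$ be an $a\times b$ matrix of indeterminates and let $\omega$ be a row of $b$ real polynomials in its entries. Suppose that $\omega(Y)\xi=0$ for all real $Y,\xi$ with $Y\xi=0$. Then $\omega=cY$ for a polynomial row $c$.*

*Proof.* Subtracting a row of the form $cY$ preserves the hypothesis. It therefore suffices to show the following for $s=1,\dots,b$: if $\omega_1=\dots=\omega_{s-1}=0$, then such a subtraction makes the first $s$ entries zero.

Let $Y^s$ consist of the first $s$ columns of $Y$. Suppose that column $s$ is a linear combination of the preceding ones. Then $\ker Y$ contains a vector with $\xi_s=1$ and $\xi_j=0$ for $j>s$, so $\omega_s(Y)=0$. If $s>a$, this happens on a dense set of matrices, and $\omega_s=0$.

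Let $s\le a$. The matrices just considered are dense in the set where $\operatorname{rank}Y^s<s$. Indeed, let $Y^s\theta=0$ with $|\theta|=1$. Take unit vectors $\theta_\delta\to\theta$ with nonzero last entry, and replace $Y^s$ by $Y^s(I-\theta_\delta\theta_\delta^T)$, which tends to $Y^s$.

So $\omega_s$ vanishes whenever $\operatorname{rank}Y^s<s$. Expand $\omega_s$ in the variables outside $Y^s$ and apply Theorem A.1 to each coefficient. This gives
$$\omega_s=\sum_Jc_J\det Y^s_J,$$
where $J$ runs over the sets of $s$ row indices and the subscript selects those rows. The last row of $\operatorname{adj}(Y_J^s)\,Y_J$ is a polynomial combination of rows of $Y$. Its first $s$ entries are $0,\dots,0,\det Y^s_J$. Subtracting these rows with coefficients $c_J$ completes the step. ∎

**Lemma 6.5 (division).** *Let $M$ be transversal, and let $\omega$ be a smooth row with $\ker M(x)\subseteq\ker\omega(x)$ for all $x$. Then around each point $\omega=cM$ for a smooth row $c$.*

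*Proof.* Step 1: formal division. Fix any point and use Lemma 6.3(i) there. Split $\omega T_2=(\omega',\omega'')$ according to the blocks. The row $(\omega',0)$ is a combination of the rows of $\operatorname{diag}(I_\rho,Y)$. Write the Taylor series of $\omega''$ as $\sum_{j,\mu}\omega_{j,\mu}(Y)z^\mu$, with $\omega_{j,\mu}$ homogeneous of degree $j$.

Fix real $Y$ and $\xi$ with $Y\xi=0$. By hypothesis, the function $(\delta,z)\mapsto\omega''(\delta Y,z)\xi$ vanishes near the origin. Its Taylor coefficient at $\delta^jz^\mu$ is $\omega_{j,\mu}(Y)\xi$, which is therefore zero. Lemma 6.4 gives $\omega_{j,\mu}=c_{j,\mu}Y$. We may take $c_{j,\mu}$ homogeneous of degree $j-1$, and zero for $j=0$. Then $\sum c_{j,\mu}z^\mu$ is a formal power series.

Thus, at every point, the Taylor series of $\omega$ is a formal combination of those of the rows of $M$. This property is preserved by smooth changes of coordinates and by smooth invertible factors.

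Step 2: smooth division. In a chart given by Lemma 6.3(i), the matrix $\operatorname{diag}(I_\rho,Y)$ is analytic. By Step 1, $\omega T_2$ is a formal combination of its rows at every point of the chart. By Theorem A.2 it is a smooth combination of them. ∎

### 6.4. Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* (i)⇒(ii). Take $\Theta(x,v)=(\psi(x),\mathrm D\psi(x)v)$. Then (2.2) holds for the prolongations with
$$K=0,\qquad S=Q,\qquad\beta=(\mathrm D\psi)^{-1},\qquad\alpha=-(\mathrm D\psi)^{-1}\mathrm D^2\psi(v,v).$$

(ii)⇒(iv). Let $h=F-Ev$. By (2.2), $\tilde h\circ\Theta=Sh$, so $\Theta$ maps $\{h=0\}$ onto $\{\tilde h=0\}$. The first $n$ rows of (2.2) give $V=\mathrm D\psi\,(v+K_1h)$, where $K_1$ consists of the first $n$ rows of $K$. Hence $V=\mathrm D\psi\,v$ on $\{h=0\}$, which proves (iv).

Condition (i) implies (v) directly. It implies (iii) by Theorem 3.4(ii), since ex-equivalence preserves $\operatorname{rank}E$.

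It remains to deduce (i) from each of (iii), (iv) and (v). Let $\hat\Xi=(\hat E,\hat F)$ be the pull-back of $\tilde\Xi$ by $\psi$. It is transversal. Put $r=\min(l,n)$.

Step 1. Each of the three conditions implies that
$$x\in X_{\rm reg},\quad E(x)v=F(x)\quad\Longrightarrow\quad\hat E(x)v=\hat F(x).\tag{6.4}$$
For (iv) this is immediate, and for (iii) it follows from Theorem 3.4(ii). For (v) we have $l\le n$, so $E$ has full row rank near $x$. With $v$ fixed, the integral curve of $E^\dagger F+(I-E^\dagger E)v$ through $x$ is a smooth solution of $\Xi$ with initial velocity $v$. It also solves $\hat\Xi$, which gives (6.4).

Step 2. We show that $\ker\Omega(x)\subseteq\ker\hat\Omega(x)$ at every point. Write $\xi=(\tau,\bar\xi)$, so that $\Omega\xi=E\bar\xi-\tau F$. The set $\Gamma_1=\{\tau\ne0\}$ is open in $\Gamma(\Omega)$, and we claim that it is dense.

Let $E(x_0)\bar\xi_0=0$ with $\bar\xi_0\ne0$. The map $(x,\bar\xi)\mapsto E(x)\bar\xi$ is a submersion at $(x_0,\bar\xi_0)$. Indeed, its derivative in $\bar\xi$ covers $\operatorname{Im}E(x_0)$, and its derivative in $x$ covers the quotient by $\operatorname{Im}E(x_0)$, because $E$ is transversal. By the implicit function theorem, the equation $E(x)\bar\xi=\tau F(x)$ has, for small $\tau$, solutions that tend to $(x_0,\bar\xi_0)$ as $\tau\to0$. This proves the claim.

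By Lemma 6.3(ii), the set $\Gamma_2=\{\operatorname{rank}\Omega(x)=r\}$ is also open and dense in $\Gamma(\Omega)$. So $\Gamma_1\cap\Gamma_2$ is dense. On this intersection $F(x)=E(x)\bar\xi/\tau$, hence $\operatorname{rank}E(x)=r$ and $x\in X_{\rm reg}$. By (6.4), $\hat\Omega(x)\xi=0$ there. By continuity this holds on all of $\Gamma(\Omega)$.

Step 3. Fix $x_0\in X$. Lemma 6.5, applied to each row of $\hat\Omega$, gives $\hat\Omega=A\Omega$ near $x_0$ with $A$ smooth. The hypotheses are symmetric in the two DAEs, so also $\Omega=B\hat\Omega$. Thus $(I-BA)\Omega=0$. By Lemma 6.2 there is a constant $C'$ such that $Q=A+C'(I-BA)$ is invertible near $x_0$. We have $Q\Omega=\hat\Omega$, which is (i).

Finally, if $l\le n+1$, then $\Omega$ has full row rank on a dense set, by Lemma 6.3(i). The local matrices $Q$ are therefore unique, and they agree on overlaps. ∎

*Proof of Theorem 4.3.* As before, (i) implies (iii). Assume (iii). The pull-back $\hat\Xi$ is again transversal with constraints, and $X_{\rm reg}=\{\operatorname{rank}E_1=l_1\}$. Let $\omega=(\omega_0,e)$ be a row of $\hat\Omega$, with $\omega_0$ scalar. By Theorem 3.4(ii), at each $x\in X_{\rm reg}$ it is a combination of the rows of
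$$\Omega(x)=\begin{bmatrix}-F_1(x)&E_1(x)\\-F_2(x)&0\end{bmatrix}.$$
In particular, $\ker E_1(x)\subseteq\ker e(x)$ on $X_{\rm reg}$. Since $l_1\le n-1$, Lemma 6.3(ii) extends this inclusion to all of $X$. By Lemma 6.5, $e=cE_1$ around any given point. Hence
$$\omega-c\,[-F_1\ \ E_1]=(\chi,0)$$
for a smooth function $\chi$.

At a point $x\in X_{\rm reg}\cap F_2^{-1}(0)$ we have $(\chi(x),0)=b\,[-F_1(x)\ \ E_1(x)]$ for some row $b$. Since $E_1(x)$ has full row rank, $b=0$ and $\chi(x)=0$. Such points are dense in the submanifold $F_2^{-1}(0)$, by Lemma 6.3(i) applied to the restriction of $E_1$. So $\chi$ vanishes on $F_2^{-1}(0)$. Since $0$ is a regular value, Hadamard's lemma shows that $\chi$ is locally a smooth combination of the entries of $F_2$.

Thus $\hat\Omega=A\Omega$ locally and, by symmetry, $\Omega=B\hat\Omega$. The argument of Step 3 above now gives (i). ∎

### 6.5. Proofs of Theorem 5.1 and Proposition 5.2

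*Proof of Theorem 5.1.* Use Lemma 6.1 with $\nu=n$, $L=\hat L=I$, $F=H$, and
$$Z=\begin{bmatrix}0\\H\end{bmatrix},\quad G=\begin{bmatrix}I\\-E\end{bmatrix},\quad
\hat Z=\begin{bmatrix}-P^{-1}\partial P\\ \tilde HP\end{bmatrix},\quad\hat G=\begin{bmatrix}P^{-1}\\-\tilde E\end{bmatrix}.$$
These pairs represent $(E,H)$ and $(\hat E,\hat F)=(\tilde EP,\ \tilde HP-\tilde E\,\partial P)$. Morse equivalence via $P$ is (6.1), and ex-equivalence via $P$ is (6.2). Relation (6.3) holds with $K=0$ and $S=Q$. ∎

*Proof of Proposition 5.2.* (i) The proof of Theorem 3.4(ii) works over $R=\mathbb R$ with $\nu=n$. So the linear Morse class of an explicitation depends only on $p$ and on the ex-equivalence class of $\Delta_0$.

By [1, Theorem 3.4 and Proposition 5.3], we may take $\Delta_0$ to be $\dot z=Az+Bu$, $0=Cz+Du$, with generalized state $(z,u)$. Here $(A,B,C,D)$ is in Morse canonical form, with indices $\varepsilon_i$, $\sigma_i-1$, $\eta_i$ and the Jordan part of $\Delta_0$. One explicitation with $p$ outputs is
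$$\dot z=Az+Bu,\qquad\dot u=v,\qquad y=Cz+Du,$$
enlarged by $p-l+q$ static channels. The equation $\dot u=v$ lengthens by one each chain that ends in an input. Each static channel contributes an index $\sigma'=0$.

(ii) Fix a minimal completion of $E_0$. The construction in Section 6.1, with $Z=W^\dagger Hx$, is rational in $(E,H)$ and regular near $\Delta_0$.

(iii) For large $\lambda$, the DAE $(E_0+\lambda^{-1}H_0,\,H_0)$ is close to $\Delta_0$. The curve $e^{\lambda t}x$ solves it if and only if $E_0x=0$, which gives $n-q$ independent solutions. Once $\lambda$ exceeds the bound on $\|A\|$, every trajectory $e^{\lambda t}(z,v)$ satisfies $z=(\lambda I-A)^{-1}Bv$. At most $m$ of these are independent. ∎

## 7. Conclusion

The correspondence between external equivalence and Morse equivalence does not require constant rank. Changes in the rank of $E$ are recorded by a feedthrough matrix, and the resulting Morse class determines the external class around every point. For transversal DAEs, the same local information is carried by the prolongation, by the constant-rank explicitations on the nonsingular set, and, when $l\le n$, by the solutions alone. These results turn the classification of singular DAEs into a classification of control systems. They do not provide canonical forms at singular points.

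## Appendix

**Theorem A.1 (second fundamental theorem of invariant theory; see [14, Section 7]).** *Let $1\le s\le a$. A real polynomial in the entries of an $a\times s$ matrix that vanishes on all real matrices of rank less than $s$ belongs to the ideal generated by the $s\times s$ minors.*

The usual formulation says that this ideal is the kernel of the substitution $Y\mapsto UV$, where $U$ and $V$ are matrices of indeterminates of sizes $a\times(s-1)$ and $(s-1)\times s$. The two formulations agree, because a polynomial that vanishes for all real $U,V$ is zero.

**Theorem A.2 (Malgrange [13, Chapter VI, §1]).** *Let $M$ be a real analytic matrix function and $\omega$ a smooth row on an open subset of $\mathbb R^n$. Suppose that at every point the Taylor series of $\omega$ is a combination, with formal power series coefficients, of the Taylor series of the rows of $M$. Then $\omega=cM$ for a smooth row $c$.*
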